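\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathrm{ind}}
\allowdisplaybreaks

\begin{document}
\title{Mean Age of Information in Line Networks with Correlated Outages: Switching Speed, Dependence and Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status updates that cross a line of $n$ hops whose service is interrupted or slowed by one finite-state Markov environment. Outages can therefore be correlated in time and across hops. Each hop is an arbitrary stationary update system that runs autonomously on its own service clock. This includes preemptive exponential servers and zero-wait servers with general service times. For reversible environments, we prove two results. First, if any hop is modulated, the mean age strictly decreases with the switching speed, towards the age under uninterrupted service at the same mean rates. This is an age analogue of Ross's conjecture. Second, the excess age caused by outages is within the factors $1\pm\cos\frac{\pi}{n+1}$ of its value under independent outages, and both factors are sharp for every $n$. Conversely, every irreversible environment violates each result on some line. Without reversibility, correlation can multiply the mean age by a factor approaching $n$, or lower the mean age of $n$ memoryless hops of unit mean rate from at least $n$ to $(\frac12+o(1))\ln n$. Neither extreme can be exceeded.
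\end{abstract}

\section{Introduction}
Remote monitoring and control rely on fresh information, and the {\em age of information} (AoI) is the standard measure of freshness \cite{Kaul}. The links that carry updates are often unavailable because of blockage, resource sharing or lack of energy. When updates travel over several hops, these interruptions are seldom independent: one obstacle may shadow many links, and neighboring links may take turns on a channel. Two basic questions then arise. For a given availability, are short and frequent outages always better than long and rare ones? And how far can single-link formulas be trusted when the outages of different links are correlated? We answer both for the mean age of a line of autonomous hops. The answers depend on whether the process that drives the outages is time-reversible.

{\em Related works:} Our starting point is the work of Sinha, Mankar, Pappas and Dhillon \cite{Sinha}, who computed the mean age and mean peak age of an M/M/1/1 queue with a two-state On-Off server. They observed numerically that shorter On-Off cycles lower the age, and attributed this to the memoryless service. Other single-link Markov models appear in \cite{Buyukates,Dadlani}; the latter uses reversibility to bound the age dispersion. For several hops, the mean age is known to be a sum of single-hop terms for preemptive exponential servers \cite{Yates18}, renewal updating \cite{Yates20,Kaswan}, and stationary randomized scheduling \cite{Tripathi}. These formulas rest on independence across hops or across time. Age-optimal disciplines are identified in \cite{Bedewy}, and \cite{Srivastava} gives scaling laws for gossip over Markov-switching topologies.

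In queueing theory, Ross \cite{Ross} conjectured that modulating the arrival rate increases the mean delay of a single queue, and that faster modulation decreases it. Rolski \cite{Rolski} proved the first claim. The second holds under monotonicity-type conditions on the modulating chain \cite{Chang,Bauerle}. Shmalo \cite{Shmalo} recently disproved it in general, and showed that reversible chains satisfy it to second order in light traffic. We are not aware of a published result on the effect of switching speed on the age over correlated hops, or of a sharp comparison with independent outages.

{\em Contributions:} We let one finite-state Markov chain set the speeds of all hops in an arbitrary way. If the chain is reversible, faster switching lowers the mean age, for any number of autonomous hops and any service distributions (Theorem~\ref{thm:speed}). Moreover, correlation changes the excess age by a factor within $1\pm\cos\frac{\pi}{n+1}$, so it cannot double the cost of outages on a line of any length (Theorem~\ref{thm:dep}). Each property, required of all lines, is equivalent to reversibility (Theorem~\ref{thm:iff}). Finally, we determine how large the effects of correlation can be without reversibility (Theorem~\ref{thm:irr}).

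The proofs use the Poisson equation of the environment, a standard tool for modulated queues (see \cite{Grosof}), and the classical fact that a time change preserves the Dirichlet form of a reversible chain. The main step is to write the excess age as an energy in one Hilbert space on which all hops act as self-adjoint contractions, and then to compare the line with its mirror image. The constant in Theorem~\ref{thm:dep} comes from an inequality of Haagerup and de la Harpe \cite{HH}.

\section{System Model}
Node $0$ always holds the current status of the source, node $n$ is the destination, and hop $k$ carries updates from node $k-1$ to node $k$. The {\em environment} $X$ is a stationary irreducible continuous-time Markov chain on a finite set, with generator $Q$ and stationary law $\nu$. It is {\em reversible} if $\nu(x)Q(x,y)=\nu(y)Q(y,x)$ for all $x,y$. Examples are birth-death fading chains, Glauber dynamics for channel access, and any family of independent two-state blockers, each of which may shadow any set of hops. We write $\av{f}=\sum_x\nu(x)f(x)$.

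The environment is run at a {\em switching speed} $c>0$. At time $t$, hop $k$ works at speed $r_k(X(ct))$, where $r_k\ge0$ is any function with $\bar r_k=\av{r_k}>0$. The hop is Off where $r_k=0$, and it is an {\em On-Off hop} if $r_k$ takes only one positive value. Its {\em clock} is
\[
C_k(t)=\int_0^t r_k(X(cs))\,{\rm d}s .
\]
On this clock, hop $k$ is an arbitrary update system. It reads node $k-1$ at certain instants and delivers some of these copies, immediately or later. Node $k$ keeps the most recently read copy among those delivered. Let $A_k(u)$ be the clock time elapsed, at clock value $u$, since that copy was read. We assume throughout that the hops are {\em autonomous}: the processes $A_1(\cdot),\dots,A_n(\cdot)$ and $X$ are independent, each $A_k(\cdot)$ is stationary, and $A_k=A_k(0)$ is almost surely positive with finite mean.

For example, a hop may be a zero-wait server with general service times that resumes after each outage. It may also be any stable queue, or a whole subnetwork, whose sampler and servers share the clock $C_k$. A hop is {\em memoryless} if it copies instantly at the points of a unit-rate Poisson process on its clock. By the fake-update argument of \cite{Yates18}, a tandem of preemptive exponential servers with rates $r_k(X(ct))$ is a line of memoryless hops, and a Poisson source is one more such hop with constant speed.

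Autonomy excludes non-preemptive servers that are started by arrivals running on another clock. In particular, the two disciplines of \cite{Sinha} are not covered at a finite arrival rate. The fully preemptive version of that system is a line of two memoryless hops, and its saturated non-preemptive version is a zero-wait hop.

Let $\Delta(c)$ be the stationary mean age at node $n$, and let $\Delta_k(c)$ be the mean age of the line that consists of hop $k$ alone. We compare $\Delta(c)$ with
\[
\bar\Delta=\sum_{k=1}^n\frac{\E[A_k]}{\bar r_k}
\quad\text{and}\quad
\Delta^{\ind}(c)=\sum_{k=1}^n\Delta_k(c).
\]
The first is the mean age under uninterrupted service at the mean speeds. The second is the mean age when each hop is driven by its own independent copy of $X$. The corresponding {\em outage penalties} are
\[
\Pi(c)=\Delta(c)-\bar\Delta,\qquad \Pi^{\ind}(c)=\Delta^{\ind}(c)-\bar\Delta .
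\]

To compute the age, we trace backwards the update held by node $n$ at time $0$. Let $Y(t)=X(-ct)$, taken right-continuous. This chain has generator $-cL$, where $L(x,y)=-\nu(y)Q(y,x)/\nu(x)$. Put $\sigma_n=0$ and
\begin{equation}
\sigma_{k-1}=\inf\Big\{t>\sigma_k:\int_{\sigma_k}^t r_k(Y(s))\,{\rm d}s>A_k\Big\}.
\label{eq:back}
\end{equation}
Then the age has the law of $\sigma_0$. Indeed, the trace evaluates $A_k(\cdot)$ at a clock value determined by $X$ and hops $k+1,\dots,n$. The result has the law of $A_k$ and is independent of them. Almost surely, it is not a level at which the integral in \eqref{eq:back} rests.

\section{Age Analysis for Reversible Outages}
Let $\cH$ be the space of real functions of the environment state, modulo constants. Since $L1=0$ and $\av{Lf}=0$, the bilinear form
\[
(f,g)=\av{g\,Lf}
\]
is well defined on $\cH$. By irreducibility, $\|f\|^2=(f,f)>0$ for nonconstant $f$. The form is symmetric, and hence an inner product, exactly when $X$ is reversible.

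We describe hop $k$ by a vector and an operator. The vector $\phi_k\in\cH$ is the solution of the Poisson equation
\[
L\phi_k=1-r_k/\bar r_k .
\]
It does not depend on $c$, and it vanishes exactly when $r_k$ is constant. For the operator, let $\tau_k=\inf\{t:\int_0^t r_k(Y(s)){\rm d}s>A_k\}$ and
\[
P_kf(x)=\E_x[f(Y(\tau_k))],\qquad D_k=I-P_k,
\]
where $\E_x$ denotes expectation given $Y(0)=x$. Since $P_k1=1$, both operators act on $\cH$. Operators of different hops need not commute, but the next lemma shows that they are self-adjoint for the same inner product. We write $\prec$ and $\preceq$ for the strict and weak orders of quadratic forms on $\cH$.

\begin{lemma}\label{lem:op}
If $X$ is reversible, then $\av{r_kD_kf}=0$ for all $f$. The operators $P_k$ and $N_k=-c\,{\rm d}P_k/{\rm d}c$ are self-adjoint on $\cH$, with
\begin{equation}
0\preceq P_k\prec I,\qquad 0\preceq N_k\prec\tfrac12(I-P_k^2).
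\label{eq:N}
\end{equation}
Moreover, $P_k\to0$ on $\cH$ as $c\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:op}.
\end{proof}

\begin{lemma}\label{lem:formula}
Suppose that $X$ is reversible or that all hops are memoryless. Define
\begin{equation}
y_0=0,\qquad y_k=P_ky_{k-1}+D_k\phi_k .
\label{eq:y}
\end{equation}
Then $\Delta(c)=\bar\Delta+W(c)/c$, where
\begin{equation}
W=\sum_{k=1}^n(\phi_k,y_k-y_{k-1}).
\label{eq:W}
\end{equation}
Furthermore, with $\phi_0=0$,
\begin{equation}
W(\infty):=\lim_{c\to\infty}W(c)=\sum_{k=1}^n(\phi_k,\phi_k-\phi_{k-1}).
\label{eq:fast}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:formula}.
\end{proof}

With these lemmas, we can answer the first question.

\begin{thm}\label{thm:speed}
Consider a line of autonomous hops in a reversible environment, with at least one $r_k$ nonconstant. Then
\[
\Delta'(c)<0\ \text{ for all }c>0,\qquad \lim_{c\to\infty}\Delta(c)=\bar\Delta .
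\]
Also, $\Delta(c)$ is unchanged when the order of the hops is reversed.
\end{thm}
\begin{proof}
The limit follows from \eqref{eq:fast}. Solving \eqref{eq:y} gives $y_k=\sum_{j\le k}P_k\cdots P_{j+1}D_j\phi_j$, where empty products equal $I$. As $y_k-y_{k-1}=D_k(\phi_k-y_{k-1})$, formula \eqref{eq:W} becomes
\begin{align}
W={}&\sum\nolimits_k(\phi_k,D_k\phi_k)\nonumber\\
&-\sum\nolimits_{j<l}(D_l\phi_l,\,P_{l-1}\cdots P_{j+1}D_j\phi_j).
\label{eq:expand}
\end{align}
All factors are self-adjoint, so the reversed line has the same $W$. Its recursion is $z_{n+1}=0$, $z_k=P_kz_{k+1}+D_k\phi_k$. Put
\[
v_k=\phi_k-y_{k-1},\qquad w_k=\phi_k-z_{k+1}.
\]

We first differentiate $W$. The terms of \eqref{eq:expand} that contain $P_k$ or $D_k$ are the $k$-th diagonal term and those with $l=k$, $j=k$, or $j<k<l$. In this order, they add up to
\begin{align*}
&(\phi_k,D_k\phi_k)-(D_k\phi_k,y_{k-1})\\
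&\qquad-(z_{k+1},D_k\phi_k)-(z_{k+1},P_ky_{k-1})\\
&=(w_k,D_kv_k)-(z_{k+1},y_{k-1}).
\end{align*}
None of $y_{k-1},z_{k+1},v_k,w_k$ involves $P_k$. Since $W$ depends on $c$ only through $P_1,\dots,P_n$, the chain rule gives
\begin{equation}
cW'(c)=\sum\nolimits_k(w_k,N_kv_k).
\label{eq:deriv}
\end{equation}

Next, we write $W$ as an energy. By \eqref{eq:y}, $\phi_k-y_k=P_kv_k$. Expanding $\|\phi_k-y_{k-1}\|^2-\|\phi_k-y_k\|^2$ therefore yields
\[
2(\phi_k,y_k-y_{k-1})=\|y_k\|^2-\|y_{k-1}\|^2+(v_k,(I-P_k^2)v_k).
\]
Summing over $k$, we get
\begin{equation}
W=\tfrac12\|y_n\|^2+\tfrac12\sum\nolimits_k(v_k,(I-P_k^2)v_k).
\label{eq:energy}
\end{equation}
At the first index with $\phi_k\neq0$, we have $v_k=\phi_k\ne0$. Hence \eqref{eq:N} and \eqref{eq:energy} imply $\sum_k(v_k,N_kv_k)<W$. The same argument on the reversed line gives $\sum_k(w_k,N_kw_k)<W$. Because $N_k\succeq0$, \eqref{eq:deriv} now gives
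\[
cW'\le\tfrac12\sum\nolimits_k\big[(v_k,N_kv_k)+(w_k,N_kw_k)\big]<W .
\]
Thus $\Delta'(c)=(cW'-W)/c^2<0$.
\end{proof}

The symmetry under reversal is akin to the cyclic tour identity for hitting times \cite{CTW}. We now turn to the second question.

\begin{thm}\label{thm:dep}
For every line of $n$ autonomous hops in a reversible environment, and every $c>0$,
\begin{equation}
\Big(1-\cos\frac{\pi}{n+1}\Big)\Pi^{\ind}\le\Pi\le\Big(1+\cos\frac{\pi}{n+1}\Big)\Pi^{\ind}.
\label{eq:dep}
\end{equation}
In particular, $\bar\Delta\le\Delta<2\Delta^{\ind}$. For every $n$, both constants in \eqref{eq:dep} are best possible, even for memoryless hops in a two-state environment.
\end{thm}
\begin{proof}
Equip $\cH^n$ with the inner product $[f,g]=\sum_k(f_k,D_kg_k)$. For $f\in\cH^n$, run \eqref{eq:y} with $f_k$ in place of $\phi_k$, and set $Tf=(y_0,\dots,y_{n-1})$. Let $\phi=(\phi_1,\dots,\phi_n)$. Lemma~\ref{lem:formula}, applied to each single hop and to the whole line, gives
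\begin{equation}
c\,\Pi^{\ind}=[\phi,\phi],\qquad c\,\Pi=[\phi,\phi]-[\phi,T\phi].
\label{eq:T}
\end{equation}
The $k$-th entry of $Tf$ depends only on $f_1,\dots,f_{k-1}$, so $T^n=0$. In an orthonormal eigenbasis of $P_k$, each coordinate of $y_k$ is a convex combination of those of $y_{k-1}$ and $f_k$. By convexity of the square,
\begin{align*}
\|y_k\|^2&\le(y_{k-1},P_ky_{k-1})+(f_k,D_kf_k)\\
&=\|y_{k-1}\|^2-(y_{k-1},D_ky_{k-1})+(f_k,D_kf_k).
\end{align*}
Summing over $k$ shows that $[Tf,Tf]\le[f,f]$. The theorem of \cite{HH} states that a contraction $T$ on a Hilbert space with $T^n=0$ satisfies $|[f,Tf]|\le\cos(\frac{\pi}{n+1})[f,f]$ for all $f$. It applies to real spaces by complexification. With \eqref{eq:T}, this proves \eqref{eq:dep}.

For sharpness, let $X$ flip between $+1$ and $-1$ at unit rate. Fix $s\in\{1,-1\}$ and take memoryless hops with
\[
r_k(x)=1-\epsilon_kx,\qquad \epsilon_k=s^k\sin\frac{k\pi}{n+1}.
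\]
Then $\phi_k(x)=\epsilon_kx/2$ and $(\phi_j,\phi_k)=\epsilon_j\epsilon_k/2$. We have $\epsilon_0=\epsilon_{n+1}=0$ and $\epsilon_{k-1}+\epsilon_{k+1}=2s\cos(\frac{\pi}{n+1})\epsilon_k$. So \eqref{eq:fast} gives
\[
\lim_{c\to\infty}\frac{\Pi}{\Pi^{\ind}}=1-\frac{\sum_k\epsilon_k\epsilon_{k-1}}{\sum_k\epsilon_k^2}=1-s\cos\frac{\pi}{n+1}.\qedhere
\]
\end{proof}

\begin{remark}
Let $c=1$, and suppose that hop $k$, viewed alone, has the On-Off process of \cite{Sinha}, with exponential On and Off periods of rates $\kappa_{{\rm o},k}$ and $\kappa_{{\rm f},k}$. Then $\Delta_k$ can be computed on a two-state chain, where $P_k=0$ on $\cH$. Whatever the service distributions,
\[
\Pi^{\ind}=\sum\nolimits_k\frac{\kappa_{{\rm o},k}}{\kappa_{{\rm f},k}(\kappa_{{\rm o},k}+\kappa_{{\rm f},k})}.
\]
Thus \eqref{eq:dep} bounds the end-to-end age explicitly whenever these outages are driven by a common reversible chain. If all the rates are equal and consecutive hops are On at complementary times, \eqref{eq:W} gives $\Pi=(2-\frac1n)\Pi^{\ind}$. The factor $2$ is therefore approached by these servers as well.
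\end{remark}

\begin{remark}
The proofs use only \eqref{eq:back}, so they also apply to constant $A_k$. Conditioning on $A_1,\dots,A_n$ and using Jensen's inequality, we obtain
\[
\E[g(\sigma_0)]\ge\E\Big[g\Big(\sum\nolimits_kA_k/\bar r_k\Big)\Big]
\]
for every nondecreasing convex $g$ and every reversible $X$. Monotonicity in $c$, however, does not extend to all such penalties. Take two states, $r_1=(1,\frac13)$, $r_2=(\frac13,1)$, and $A_1,A_2$ uniform on $[1,1.1]$, as for periodic sampling with a fixed delay. Then $\E[(\sigma_0-4.4)^+]$ is positive for all $c>0$ but tends to $0$ as $c\to0$. So Theorem~\ref{thm:speed} is not the consequence of an increasing convex ordering.
\end{remark}

\begin{remark}
Both theorems apply to each node of a tree rooted at the source, but Theorem~\ref{thm:speed} fails for separately modulated parallel routes. Take two disjoint routes of two memoryless hops each, and let a symmetric two-state chain switch on one route at a time, at rate $2$. The mean age tends to $1$ as $c\to0$, and to $\int_0^\infty(1+t)^2e^{-2t}{\rm d}t=5/4$ as $c\to\infty$.
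\end{remark}

\section{Age Analysis for Irreversible Outages}
We first show that no irreversible environment has any of the above properties for all lines.

\begin{thm}\label{thm:iff}
For an irreducible finite-state environment $X$, the following are equivalent. Statements (b)--(e) are required of all lines of memoryless hops, of all lengths, and all $c>0$.
\begin{enumerate}
\item[(a)] $X$ is reversible.
\item[(b)] $\Delta(c)$ is nonincreasing in $c$.
\item[(c)] $\Delta(c)\ge\bar\Delta$.
\item[(d)] $\Pi(c)\le2\Pi^{\ind}(c)$.
\item[(e)] Reversing the order of the hops leaves $\Delta(c)$ unchanged.
\end{enumerate}
\end{thm}
\begin{proof}
Theorems~\ref{thm:speed} and~\ref{thm:dep} show that (a) implies the rest; if all $r_k$ are constant, then $\Delta\equiv\bar\Delta$. Now let $X$ be irreversible, so that $(f,g)<(g,f)$ for some $f,g\in\cH$. After scaling, we may assume $|Lf|<1$ and $|Lg|<1$ pointwise. Every $\phi$ in the convex hull of $\pm f,\pm g$ is then the vector of a memoryless hop, namely the one with $r=1-L\phi>0$.

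Let $\phi_0,\phi_1,\dots,\phi_{3m}$ go around the triangle $0\to f\to g\to0$, with $m$ equal steps on each side. The side from $u$ to $v$ contributes
\[
\tfrac12(u+v,v-u)+\tfrac1{2m}\|v-u\|^2
\]
to \eqref{eq:fast}. Adding the three sides gives
\[
W(\infty)=\tfrac12\big[(f,g)-(g,f)\big]+O(1/m),
\]
which is negative for large $m$. On this line, $\Delta(c)<\bar\Delta$ for large $c$, while $\Delta(c)\to\bar\Delta$. So (b) and (c) fail.

Next, replace $\phi_k$ by $(-1)^k\phi_k$ and put $S=\sum_k\|\phi_k\|^2$. By \eqref{eq:fast}, the new line has $c\,\Pi^{\ind}\to S$ and $c\,\Pi\to2S-W(\infty)>2S$, so (d) fails. Finally, for the two-hop line with vectors $f,g$, reversal changes \eqref{eq:fast} by $(g,f)-(f,g)\neq0$. So (e) fails.
\end{proof}

An irreversible environment can send a wave of outages, or a wave of service, along the line together with the update. The next theorem gives the largest possible effect of each.

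\begin{thm}\label{thm:irr}
Allow arbitrary irreducible finite-state environments.
\begin{enumerate}
\item[(i)] Every line of $n$ autonomous hops satisfies
\[
\Delta\le\Big(\sum\nolimits_k\sqrt{\Delta_k}\Big)^2\le n\,\Delta^{\ind},
\]
and the supremum of $\Delta/\Delta^{\ind}$ equals $n$.
\item[(ii)] For $n$ memoryless hops with $\bar r_k=\mu$, the infimum of $\Delta$ over all environments and speed functions is
\[
(1+o(1))\frac{\ln n}{2\mu}\quad\text{as }n\to\infty .
\]
\end{enumerate}
Both extremes are approached with memoryless On-Off hops.
\end{thm}
\begin{proof}
See Appendix~\ref{app:irr}.
\end{proof}

By Theorem~\ref{thm:dep}, reversible environments keep the ratio in (i) below $2$ and have infimum $n/\mu$ in (ii). Hence, on a line of autonomous hops, an exogenous link schedule generated by a reversible chain cannot beat constant service at the same mean rates. A cyclic schedule with unconstrained peak rates can make the age logarithmic in the number of hops.

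\section{Summary}
We analyzed the mean age over a line of autonomous hops whose speeds are set by a common finite-state Markov environment. When the environment is reversible, faster switching always lowers the mean age, and this does not require memoryless service. The outage penalty is then within the sharp factors $1\pm\cos\frac{\pi}{n+1}$ of the sum of the single-hop penalties. Every irreversible environment breaks both conclusions on some line, and we found the extreme effects of correlation in that case. Whether the conclusions extend to non-preemptive tandems whose service is triggered by upstream arrivals remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:op}}\label{app:op}
We drop the index $k$. The form
\[
\Gamma(f,g)=\av{rfg}-\av{rf}\av{rg}/\bar r
\]
is well defined, symmetric and positive semidefinite on $\cH$. So $\cH$ has an orthonormal basis $\{\psi_j\}$, independent of $c$, with $\Gamma(\psi_j,g)=\theta_j(\psi_j,g)$ for all $g$ and some $\theta_j\ge0$. Choose the additive constant in $\psi_j$ so that $\av{r\psi_j}=0$. Then
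\[
r\psi_j=\theta_jL\psi_j\quad\text{pointwise}.
\]

If $\theta_j>0$, this equation shows that
\[
\psi_j(Y(t))\exp\Big(\frac{c}{\theta_j}\int_0^tr(Y(s))\,{\rm d}s\Big)
\]
is a martingale. Given $A$, it is bounded up to the almost surely finite time $\tau$, at which the integral equals $A$. Optional stopping gives $\E_x[\psi_j(Y(\tau))\mid A]=e^{-cA/\theta_j}\psi_j(x)$. Therefore
\[
P\psi_j=p_j\psi_j,\qquad p_j=\E[e^{-Z_j}],\qquad Z_j=cA/\theta_j .
\]
If $\theta_j=0$, then $\psi_j$ vanishes where $r>0$. By right-continuity, $r(Y(\tau))>0$, so $P\psi_j=p_j\psi_j$ with $p_j=0$.

Thus $P$ and $N$ are diagonal in the basis $\{\psi_j\}$. Since $A>0$, we have $0\le p_j<1$ and $p_j\to0$ as $c\to\infty$. Every function is a combination of $1$ and the $\psi_j$, so $\av{rDf}=0$.

It remains to bound the eigenvalues $-cp_j'$ of $N$. If $\theta_j=0$, then $-cp_j'=0<\frac12$. Otherwise, $z<\sinh z$ for $z>0$ and Jensen's inequality give
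\[
0\le-cp_j'=\E[Z_je^{-Z_j}]<\frac{1-\E[e^{-2Z_j}]}{2}\le\frac{1-p_j^2}{2}.
\]
This proves \eqref{eq:N}.

\subsection{Proof of Lemma~\ref{lem:formula}}\label{app:formula}
We need two facts: $\av{r_kD_kf}=0$, and $P_k\to0$ on $\cH$ as $c\to\infty$. For reversible $X$, they are part of Lemma~\ref{lem:op}. For a memoryless hop, $A_k$ is exponential with unit mean, and first-step analysis gives
\[
cLP_kf=r_kD_kf .
\]
Averaging over $\nu$ gives the first fact. The right side is bounded in $c$, so $LP_kf\to0$. This gives the second fact, because the kernel of $L$ consists of the constants.

Fix a representative of $\phi_k$. Dynkin's formula at $\tau_k\wedge t$ reads
\begin{align*}
&\phi_k(x)-\E_x[\phi_k(Y(\tau_k\wedge t))]\\
&\qquad=c\,\E_x\Big[\int_0^{\tau_k\wedge t}\Big(1-\frac{r_k(Y(s))}{\bar r_k}\Big){\rm d}s\Big].
\end{align*}
Let $t\to\infty$, using bounded convergence on the left and monotone convergence for the two terms on the right. This yields
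\[
\E_x[\tau_k]=\E[A_k]/\bar r_k+c^{-1}D_k\phi_k(x).
\]
Let $a_k(x)$ be the mean age at node $k$ given $Y(0)=x$, so that $a_0=0$. By \eqref{eq:back} and the strong Markov property,
\begin{equation}
a_k(x)=\E_x[\tau_k]+P_ka_{k-1}(x).
\label{eq:a}
\end{equation}
Reading \eqref{eq:y} as a recursion for functions, we get $a_k=\sum_{j\le k}\E[A_j]/\bar r_j+y_k/c$ by induction. Hence $c\,\Pi=\av{y_n}$. By the first fact,
\[
\av{D_kf}=\av{(1-r_k/\bar r_k)D_kf}=(\phi_k,D_kf).
\]
Take $f=\phi_k-y_{k-1}$, for which $D_kf=y_k-y_{k-1}$, and sum over $k$. This proves \eqref{eq:W}. By the second fact, $y_k\to\phi_k$ in $\cH$ as $c\to\infty$, which proves \eqref{eq:fast}.

\subsection{Proof of Theorem~\ref{thm:irr}}\label{app:irr}
We may absorb $c$ into $Q$ and take $c=1$. In the constructions, the environment moves cyclically through a list of {\em stages}, each made of $K$ consecutive exponential phases of equal mean.

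{\em Upper bound in (i):} We use a union bound of the kind familiar from stochastic network calculus \cite{Jiang}. Let $F_k(t)=t-b_k(t)$ be the real time at which the copy held by node $k$ at time $t$ was read from node $k-1$. The map $F_k$ is nondecreasing, and $b_k(t)$ has mean $\Delta_k$ and a law that does not depend on $t$. The age at time $0$ is $-F_1\circ\dots\circ F_n(0)$.

Fix $s>0$ and positive $\alpha_k$ with $\sum_k\alpha_k=1$, and put $t_k=-s\sum_{j>k}\alpha_j$. If $b_k(t_k)\le\alpha_ks$ for all $k$, then $F_k(t_k)\ge t_{k-1}$ for all $k$, and the age is at most $s$. Hence
\[
\Delta\le\int_0^\infty\sum\nolimits_k\Prb[b_k(0)>\alpha_ks]\,{\rm d}s=\sum\nolimits_k\frac{\Delta_k}{\alpha_k}.
\]
Choosing $\alpha_k$ proportional to $\sqrt{\Delta_k}$ gives the first inequality. The second is the Cauchy--Schwarz inequality.

{\em Sharpness in (i):} The case $n=1$ is trivial. For $n\ge2$, use stages $1,\dots,n$ of mean length $1$. Let hop $k$ be memoryless, Off in stage $k$, and On at rate $\rho$ otherwise. As $\rho\to\infty$, $\E_x[\tau_k]$ and $P_k$ in \eqref{eq:a} converge to the mean hitting time and the hitting law of the On states of hop $k$.

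If time $0$ lies in stage $j$, the limiting trace crosses hops $n,\dots,j+1$ at once. It waits at hop $j$ for the elapsed part of stage $j$, whose mean is $\eta=\frac{K+1}{2K}$. It then waits for a whole stage at each of the hops $j-1,\dots,1$. Since $j$ is uniform,
\[
\Delta\to\eta+\frac{n-1}{2},\qquad \Delta_k\to\frac{\eta}{n}.
\]
Letting $K\to\infty$ gives $\eta\to\frac12$ and $\Delta/\Delta^{\ind}\to n$.

{\em Lower bound in (ii):} Let $n\ge3$ and $\ell=\ln n-\ln\ln n$. For $t>0$, put $\Lambda_k=C_k(0)-C_k(-t)$ and $\Lambda=\frac1n\sum_k\Lambda_k$, so that $\E[\Lambda]=\mu t$. The age at time $0$ is at most $t$ only if every hop copies during $[-t,0]$. Given $X$, the latter event has probability
\[
\prod\nolimits_k(1-e^{-\Lambda_k})\le\exp\Big(-\sum\nolimits_ke^{-\Lambda_k}\Big)\le\exp(-ne^{-\Lambda}).
\]
This is at most $1/n$ when $\Lambda\le\ell$. By Markov's inequality, $\Prb[\sigma_0\le t]\le1/n+\mu t/\ell$. Integrating the tail gives
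\[
\Delta\ge(1-1/n)^2\,\ell/(2\mu).
\]

{\em Upper bound in (ii):} Let $n\ge3$ and $h=(\ln n+\ln\ln n)/\mu$. A cycle consists of an idle stage of mean $h$, followed by stages $1,\dots,n$ of mean $\varepsilon$ each. Hop $k$ is On only in stage $k$, at rate $\mu(h+n\varepsilon)/\varepsilon$, so $\bar r_k=\mu$. Call a cycle successful if every hop copies during its stage. Cycles are i.i.d., and each fails with probability
\[
q=1-\Big[1-\Big(1+\frac{\mu(h+n\varepsilon)}{K}\Big)^{-K}\Big]^n .
\]
At the end of a successful cycle, the age is at most the total length of its stages $1,\dots,n$. Given success, this length has mean at most $n\varepsilon/(1-q)$. It is independent of the time $Z$ until the end of the next successful cycle. By the renewal-reward theorem,
\[
\Delta\le\frac{\E[Z^2]}{2\E[Z]}+\frac{n\varepsilon}{1-q}.
\]
Write $Z=\sum_{i=1}^GU_i$, where the $U_i$ are the cycle lengths and $\Prb[G\ge i]=q^{i-1}$. The event $\{G\ge i\}$ is independent of $U_i$, so
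\[
\|Z-Gh\|_{L^2}\le\|U_1-h\|_{L^2}/(1-\sqrt q).
\]
Let $K\to\infty$ and $\varepsilon\to0$. Then $U_1\to h$ in $L^2$, and $q$ tends to a limit $q_0\le ne^{-\mu h}=1/\ln n$. Since $\E[G^2]/\E[G]=(1+q)/(1-q)$, the infimum of $\Delta$ is at most
\[
\frac h2\cdot\frac{1+q_0}{1-q_0}=(1+o(1))\frac{\ln n}{2\mu}.
\]

\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in {\em Proc. IEEE INFOCOM}, 2012.
\bibitem{Sinha} A. Sinha, P. D. Mankar, N. Pappas, and H. S. Dhillon, ``Age of information with On-Off service,'' arXiv:2212.04106, 2022.
\bibitem{Buyukates} B. Buyukates and S. Ulukus, ``Age of information with Gilbert-Elliot servers and samplers,'' arXiv:2002.05711, 2020.
\bibitem{Dadlani} A. Dadlani, H. Tabassum, M. Senthil Kumar, and M. Moradian, ``Joint freshness and age-dispersion control over finite-state Markov wireless channels,'' arXiv:2609.16569, 2026.
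\bibitem{Yates18} R. D. Yates, ``Age of information in a network of preemptive servers,'' arXiv:1803.07993, 2018.
\bibitem{Yates20} R. D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' {\em IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{Kaswan} P. Kaswan and S. Ulukus, ``Age of information with non-Poisson updates in cache-updating networks,'' in {\em Proc. IEEE ISIT}, 2023.
\bibitem{Tripathi} V. Tripathi, R. Talak, and E. Modiano, ``Information freshness in multi-hop wireless networks,'' arXiv:2111.09217, 2021.
\bibitem{Bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``The age of information in multihop networks,'' {\em IEEE/ACM Trans. Netw.}, vol. 27, 2019.
\bibitem{Srivastava} A. Srivastava, T. J. Maranzatto, and S. Ulukus, ``Age of gossip with time-varying topologies,'' arXiv:2411.04114, 2024.
\bibitem{Ross} S. M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' {\em J. Appl. Probab.}, vol. 15, 1978.
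\bibitem{Rolski} T. Rolski, ``Queues with non-stationary input stream: Ross's conjecture,'' {\em Adv. Appl. Probab.}, vol. 13, 1981.
\bibitem{Chang} C.-S. Chang, X. Chao, and M. Pinedo, ``Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture,'' {\em Adv. Appl. Probab.}, vol. 23, 1991.
\bibitem{Bauerle} N. B\"auerle and T. Rolski, ``A monotonicity result for the workload in Markov-modulated queues,'' {\em J. Appl. Probab.}, vol. 35, 1998.
\bibitem{Shmalo} Y. Shmalo, ``Finite-state counterexamples to Ross's second queueing conjecture,'' arXiv:2609.25084, 2026.
\bibitem{Grosof} I. Grosof, Y. Hong, and M. Harchol-Balter, ``Analysis of Markovian arrivals and service with applications to intermittent overload,'' arXiv:2405.04102, 2024.
\bibitem{HH} U. Haagerup and P. de la Harpe, ``The numerical radius of a nilpotent operator on a Hilbert space,'' {\em Proc. Amer. Math. Soc.}, vol. 115, pp. 371--379, 1992.
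\bibitem{CTW} D. Coppersmith, P. Tetali, and P. Winkler, ``Collisions among random walks on a graph,'' {\em SIAM J. Discrete Math.}, vol. 6, 1993.
\bibitem{Jiang} Y. Jiang and Y. Liu, {\em Stochastic Network Calculus}. Springer, 2008.
\end{thebibliography}
\end{document}
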